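\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{keyremark}[theorem]{Key Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\bigO{\mathcal{O}}
\def\Acl{\mathcal{A}}
\def\Vs{\mathcal{V}}
\def\ii{\mathbf{i}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\def\T{\mathsf{T}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

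\title{Optimal convergence rates for numerical radius computation under a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cutting-plane methods need on the order of $\eps^{-1/2}$ Hermitian eigenproblems to certify the numerical radius $r(A)$ to relative accuracy $\eps$ when the field of values is a disk centered at the origin. Level-set methods avoid this, but at cubic cost. We determine how fast large-scale methods can converge on the complex $n\times n$ matrices for which the $(k+1)$st largest eigenvalue of the Hermitian part of $\e^{\ii\theta}A$ is at most $(1-g)r(A)$ for all $\theta$, where $0<g\le\frac12$. The field of values may be a disk. First, we give a certified method that needs $\bigO(g^{-1/2}\log(1/(g\eps)))$ eigenproblems, and we show that the best worst-case linear rate of deterministic methods using $k$ leading eigenpairs per step is exactly $(1-\sqrt{g(2-g)})/(1-g)$. Our main result is that, in exact arithmetic, the number of products with $A$ and $A^*$ needed by the best adaptive randomized algorithm is
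\[
\Theta\big(\min\{n,\ k g^{-1}\log^2(1/\eps)\}\big),
\]
provided that $\eps\le 1/n$ and $\eps\le\min\{n,k/g\}^{-C}$ for an absolute constant $C$. Thus a spectral gap, which makes the Lanczos method converge geometrically, yields only root-exponential worst-case convergence for the numerical radius, whatever matrix-free method is used.
\end{abstract}

\medskip
\noindent
\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are the eigenvalues of a Hermitian matrix. We write $\preceq$ for the semidefinite order, $e_j$ for the $j$th coordinate vector, $T_d$ for the Chebyshev polynomial of degree $d$, and $\ii$ for the imaginary unit. Logarithms are natural. All constants in $\bigO(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Introduction}

Let $A\in\C^{n\times n}$. Its \emph{field of values} and \emph{numerical radius} are
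\[
W(A)\coloneqq\{x^*Ax:\|x\|=1\}
\qquad\text{and}\qquad
r(A)\coloneqq\max\{|z|:z\in W(A)\}.
\]
Since $\|A^j\|\le 2r(A)^j$ for all $j$, the numerical radius controls the iteration $x_{j+1}=Ax_j$ at every step, and not only in the limit. Most methods for computing it start from the formula
\begin{equation}\label{eq:nr}
r(A)=\max_{\theta\in\R}\lambda_1(H(\theta)),
\qquad
H(\theta)\coloneqq\tfrac12\big(\e^{\ii\theta}A+\e^{-\ii\theta}A^*\big);
\end{equation}
see \cite[Chapter~1]{HorJ91}.

There are two established ways of finding the global maximum in \eqref{eq:nr}. The level-set method of Mengi and Overton \cite{MenO05}, which builds on work of He and Watson \cite{HeW97}, computes the whole spectrum of a pencil of order $2n$ at each iteration. The cutting-plane method of Uhlig \cite{Uhl09}, which descends from Johnson \cite{Joh78}, only needs leading eigenpairs of $H(\theta)$ and so can be applied to large problems. Mitchell \cite{Mit23} showed how the shape of $W(A)$ governs the cost of cutting planes. On a \emph{disk matrix}, for which $W(A)$ is a disk centered at the origin, about $\pi/\sqrt{2\eps}$ cuts are required for relative accuracy $\eps$. This case matters because minimizing the numerical radius often leads to disk matrices \cite{LewO20}. Mitchell's hybrid algorithm detects the slowdown and switches to the level-set method. For a matrix that is too large for that switch, two questions remain. Can the slowdown be avoided, and what is the best that any large-scale method can do?

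For a Hermitian eigenvalue, the classical answer to the second question is given in terms of the relative gap $g$ below that eigenvalue. The Lanczos method with a random start needs $\bigO(g^{-1/2}\log(n/\eps))$ matrix-vector products \cite{Saa80,KucW92}. Lower bounds that hold for all adaptive randomized algorithms are known for eigenvalue problems \cite{SimER18,BraHSW20} and for linear systems \cite{DerEM26}. Less is known about \eqref{eq:nr}. Subspace methods converge superlinearly near nondegenerate local maximizers \cite{KanMMM18,KreLV18}, but a disk matrix has no such maximizers. Sirkovi\'c and Kressner \cite{SirK16} proved exponential convergence of subspace bounds for an extreme eigenvalue depending on one parameter, assuming that it stays simple and extends analytically to a complex neighborhood. Chen and Urschel \cite{CheU24} gave gap-free, algebraic rates for approximating $W(A)$ from a Krylov subspace of $A$, for normal and moderately non-normal matrices.

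We answer both questions under the gap condition
\begin{equation}\label{eq:gap}
\lambda_{k+1}(H(\theta))\le(1-g)\,r(A)\qquad\text{for all }\theta,
\end{equation}
where $1\le k<n$ and $0<g\le\frac12$. This condition allows $W(A)$ to be a disk, and it allows the $k$ leading eigenvalues to cross. Our results are as follows.
\begin{enumerate}[label=(\alph*)]
\item The slowdown can be avoided. Eigenpairs at $\bigO(g^{-1/2}\log(1/(g\eps)))$ equally spaced angles certify $r(A)$ to relative accuracy $\eps$, and $g$ need not be known (Corollary~\ref{cor:alg}).
\item Among deterministic methods that use $k$ leading eigenpairs of $H(\theta)$ per step, the best worst-case linear rate is exactly $(1-\sqrt{g(2-g)})/(1-g)$ (Theorem~\ref{thm:rate}).
\item $\bigO(kg^{-1}\log^2(n/\eps))$ products with $A$ and $A^*$ suffice. If $\eps\le\min\{n,k/g\}^{-C}$, with $C$ an absolute constant, then every adaptive randomized algorithm needs at least a constant times $\min\{n,\,kg^{-1}\log^2(1/\eps)\}$ products (Theorem~\ref{thm:main}).
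\end{enumerate}
The lower bound in (c) is our main result. When also $\eps\le1/n$, it is sharp in $n$, $k$, $g$ and $\eps$ simultaneously. For $k=1$, the cost of the numerical radius in this range is therefore the \emph{square} of the Lanczos bound, until that exceeds the cost of reading the matrix. The hard instances have nearly circular fields of values with about $kg^{-1/2}\log(1/\eps)$ almost equal peaks, and we show that each peak costs as much as solving a linear system to high accuracy.

Section~\ref{sec:prelim} fixes the cost models and recalls the tools we need. Section~\ref{sec:upper} gives the algorithms. In Section~\ref{sec:rate}, we introduce our key example and prove (b). Section~\ref{sec:diag} proves a lower bound for checking the diagonal of a matrix inverse, and Section~\ref{sec:main} embeds that problem into the key example to prove (c). We conclude in Section~\ref{sec:conclusion}.

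\section{Preliminaries}\label{sec:prelim}

For any square matrix $M$, we write $H_M(\theta)$ for the Hermitian part of $\e^{\ii\theta}M$, so $H=H_A$. For a subspace $\Vs$ with orthonormal basis $V$, we set $r_\Vs(A)\coloneqq r(V^*AV)$, with $r_{\{0\}}(A)\coloneqq0$.

\begin{remark}\label{rem:facts}
The following facts are standard.
\begin{enumerate}[leftmargin=30pt,label=(A\arabic*)]
\item $H(\theta+\pi)=-H(\theta)$ and $\|H(\theta)\|\le r(A)$.
\item $v^*H(\theta)v\le r_\Vs(A)\le r(A)$ for all $\theta$ and all unit vectors $v\in\Vs$.
\item $r(A)\le\sec(\pi/m)\max_\ell\lambda_1(H(2\pi\ell/m))$ for $m\ge3$.
\item $T_d(\cosh t)=\cosh(dt)\ge\frac12\e^{dt}$ and $1+\frac12t^2\le\cosh t\le\e^{t^2/2}$.
\end{enumerate}
\end{remark}

Fact (A3) is the cutting-plane bound given by a regular $m$-gon. For a disk matrix, it overestimates $r(A)$ by the full factor $\sec(\pi/m)$; see \cite[Theorem~4.1]{Mit23}.

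\begin{definition}
For $1\le k<n$ and $0<g\le\frac12$, let $\Acl_n(k,g)$ be the set of nonzero $A\in\C^{n\times n}$ that satisfy \eqref{eq:gap}, and let
\[
\alpha_g\coloneqq\arccosh\frac1{1-g},
\qquad\text{so that}\qquad
\e^{-\alpha_g}=\frac{1-\sqrt{g(2-g)}}{1-g}.
\]
\end{definition}

By (A4), $\sqrt{2g}\le\alpha_g\le2\sqrt g$. A nonzero matrix lies in $\Acl_n(1,g)$ for some $g>0$ exactly when $\lambda_1(H(\theta))$ is simple at every global maximizer. Larger values of $k$ allow for multiple or clustered eigenvalues. The gap can of course be small. For the Crabb matrix of order $n$ used in \cite{Mit23} and $k=1$, it is $1-\cos(\pi/(n-1))$.

We use exact arithmetic throughout and consider two measures of cost. In both, an algorithm may know $n$, $k$ and $g$, and all other computation is free. The first measure counts the operation on which cutting-plane methods are built.

\begin{definition}
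An \emph{eigenproblem call} at $\theta$ returns the $k$ largest eigenvalues of $H(\theta)$, some associated orthonormal eigenvectors, and the products of these vectors with $A$ and $A^*$. Let $E_s(k,g)$ be the infimum, over deterministic algorithms making at most $s$ adaptive calls, of the worst-case relative error in $r(A)$. The worst case is over all $n$, all $A\in\Acl_n(k,g)$, and all valid answers to the calls.
\end{definition}

\begin{definition}
A \emph{product} returns $Av$ or $A^*v$ for a chosen vector $v$. Let $Q(n,k,g,\eps)$ be the least $q$ for which some measurable randomized algorithm making at most $q$ adaptive products has the following property: for each $A\in\Acl_n(k,g)$, its output $\hat r$ satisfies $|\hat r-r(A)|\le\eps\,r(A)$ with probability at least $\frac23$.
\end{definition}

Finally, we recall some facts about the real Wishart distribution $\mathcal W_N(\nu)$, $\nu\ge N$, which is the law of $G^\T G$ when $G\in\R^{\nu\times N}$ has independent standard normal entries. It is invariant under orthogonal conjugation. Let $S\sim\mathcal W_N(\nu)$.
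\begin{enumerate}[leftmargin=30pt,label=(B\arabic*)]
\item For $t>0$, with probability at least $1-2\e^{-t^2/2}$, the square roots of all eigenvalues of $S$ lie within $\sqrt N+t$ of $\sqrt\nu$ \cite[Theorem~II.13]{DavS01}.
\item If we write
$S=\begin{bsmallmatrix}a&\sqrt a\,h^\T\\ \sqrt a\,h&S'+hh^\T\end{bsmallmatrix}$,
then $a\sim\chi^2_\nu$, $h\sim\mathcal N(0,I_{N-1})$ and $S'\sim\mathcal W_{N-1}(\nu-1)$ are independent \cite[Theorem~3.2.10]{Mui82}.
\item $\Sigma=S^{-1}$ has density proportional to $(\det\Sigma)^{-(\nu+N+1)/2}\exp(-\frac12\tr\Sigma^{-1})$ on the positive definite matrices \cite[Chapter~3]{Mui82}.
\end{enumerate}

\section{Replacing cutting planes by a subspace}\label{sec:upper}

Both of our algorithms use the fact that a polynomial in $H(\theta)$ is a trigonometric polynomial in $\theta$. In each of them, the numerical radius of a small projected matrix is needed, and this can be computed by the level-set method.

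\subsection{A certificate from eigenvectors}

Interpolating eigenvectors in a parameter is the idea behind the convergence analysis in \cite{SirK16}. We interpolate a filtered vector instead. As a result, we need no analyticity of eigenvectors, and we need the gap only at the sampled angles, where it can be checked.

\begin{theorem}\label{thm:cert}
Let $d\ge1$, $m=2(d+1)$ and $0<\beta\le r(A)$. Suppose that, for $\ell=0,\dots,m-1$, the subspace $\Vs$ contains every eigenvector of $H(2\pi\ell/m)$ whose eigenvalue exceeds $\beta$. Then
\begin{equation}\label{eq:cert}
\left(1-\frac{m}{T_d(r(A)/\beta)^2}\right)r(A)\le r_\Vs(A)\le r(A).
\end{equation}
\end{theorem}

\begin{proof}
Let $r=r(A)$, and choose $\theta_\star$ and a unit vector $x$ with $H(\theta_\star)x=rx$. Let $P$ be the orthogonal projector onto $\Vs^\perp$, and set
\[
w(\theta)\coloneqq\e^{\ii d\theta}\,P\,T_d(H(\theta)/\beta)\,x .
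\]
Only powers with the parity of $d$ occur in $T_d$, so $w(\theta)=\sum_{j=0}^d\e^{2\ii j\theta}w_j$ for some vectors $w_j$.

Let $\phi_\ell=2\pi\ell/m$. The angle $\phi_\ell+\pi$ is also sampled, so by (A1), $P$ annihilates all eigenvectors of $H(\phi_\ell)$ with eigenvalue outside $[-\beta,\beta]$. Since $|T_d|\le1$ on $[-1,1]$, we obtain $\|w(\phi_\ell)\|\le1$. The numbers $\e^{2\ii\phi_\ell}$, $\ell=0,\dots,d$, are the $(d+1)$st roots of unity. The Cauchy--Schwarz inequality and the discrete Parseval identity give
\[
T_d(r/\beta)^2\|Px\|^2=\|w(\theta_\star)\|^2\le(d+1)\sum_{j=0}^d\|w_j\|^2=\sum_{\ell=0}^d\|w(\phi_\ell)\|^2\le\frac m2 .
\]
It remains to show that $r_\Vs(A)\ge(1-2\|Px\|^2)r$, which is trivial if $\|Px\|=1$. Otherwise, let $v$ be the normalized projection of $x$ onto $\Vs$. Then $|v^*x|^2=1-\|Px\|^2$. As $H(\theta_\star)\succeq 2rxx^*-rI$, the claim follows from (A2).
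\end{proof}

If $\Vs$ is spanned by $k$ leading eigenvectors at each of the $m$ angles and $A\in\Acl_n(k,g)$, we may take $\beta=(1-g)r(A)$. By (A4),
\begin{equation}\label{eq:apriori}
0\le\frac{r(A)-r_\Vs(A)}{r(A)}\le4m\,\e^{-(m-2)\alpha_g}.
\end{equation}
For instance, with $g=0.1$, this bound is below $10^{-14}$ for $m=84$. On a disk matrix, (A3) needs more than $2\times10^7$ angles to reach that accuracy.

Since $T_d$ increases on $[1,\infty)$, we can replace $r(A)/\beta$ in \eqref{eq:cert} by $r_\Vs(A)/\beta$ whenever the latter is at least one. This yields the computable upper bound in Algorithm~\ref{alg}, which also uses the $(k+1)$st eigenvalue at each angle.

\begin{algorithm}[ht]
\caption{A Certified Subspace Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Nonzero $A\in\C^{n\times n}$, $1\le k<n$, and $\eps\in(0,1)$.
\ENSURE $l$ such that $l\le r(A)\le(1+\eps)l$.
\FOR{$m=4,8,16,\dots$}
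\STATE Compute the $k+1$ largest eigenvalues and $k$ leading eigenvectors of $H(2\pi\ell/m)$ at each angle not already treated
\STATE $\Vs\gets$ the span of all computed eigenvectors, \quad $l\gets r_\Vs(A)$
\STATE $\beta\gets\max\{l/2,\ \max_\ell\lambda_{k+1}(H(2\pi\ell/m))\}$, \quad $t\gets m/T_{m/2-1}(l/\beta)^2$
\STATE $u\gets l\sec(\pi/m)$; \quad if $t<1$, then $u\gets\min\{u,\ l/(1-t)\}$
\STATE If $u\le(1+\eps)l$, then return $l$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:alg}
Algorithm~\ref{alg} terminates with a correct answer for every nonzero $A$. If $A\in\Acl_n(k,g)$, it solves $\bigO(g^{-1/2}\log(1/(g\eps)))$ Hermitian eigenproblems.
\end{corollary}

\begin{proof}
We have $l\ge\max_\ell\lambda_1(H(2\pi\ell/m))$, so $0<\beta\le l$. By (A3) and Theorem~\ref{thm:cert}, $l\le r(A)\le u$. Termination follows from $u\le l\sec(\pi/m)$.

Now let $A\in\Acl_n(k,g)$ and $m\ge\pi/\sqrt g$. Then $\beta\le(1-g)r(A)$ and $l\ge(1-g/2)r(A)$, so $l/\beta\ge1/(1-g/2)\ge\cosh\sqrt g$. Hence $t\le4m\,\e^{-(m-2)\sqrt g}$, and the algorithm stops once this is at most $\eps/2$. The grids are nested, so the final $m$ is the total number of eigenproblems.
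\end{proof}

\subsection{A matrix-free version}

We need not solve any eigenproblem of order $n$. Starting from $G_{0,0}=G\in\C^{n\times k}$, define
\begin{equation}\label{eq:rec}
G_{j+1,\ell}\coloneqq\tfrac12\big(AG_{j,\ell-1}+A^*G_{j,\ell}\big),\qquad 0\le\ell\le j+1,
\end{equation}
where $G_{j,-1}=G_{j,j+1}=0$. By induction, $H(\theta)^jG=\sum_{\ell=0}^j\e^{\ii(2\ell-j)\theta}G_{j,\ell}$. Thus the span $\mathcal K_d$ of the columns of all $G_{j,\ell}$ with $j\le d$ contains the block Krylov subspace of degree $d$ of $H(\theta)$ for \emph{every} $\theta$. Recurrences of this type are used for moment matching in parametric model reduction \cite{DanSCLW04}. The estimate below is the usual block Lanczos argument \cite{Saa80,MusM15}, applied at a maximizing angle that the algorithm does not need to know.

\begin{theorem}\label{thm:upper}
Let $A\in\Acl_n(k,g)$, let $\delta\in(0,1)$, and let $G$ have independent standard complex normal entries. Then $r_{\mathcal K_d}(A)$ can be computed from $k(d+1)^2$ products, and with probability at least $1-\delta$,
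\[
0\le\frac{r(A)-r_{\mathcal K_d}(A)}{r(A)}\le\frac{8n}{\delta}\,\e^{-2d\sqrt{2g}}.
\]
\end{theorem}

\begin{proof}
Running \eqref{eq:rec} for $j<d$ takes $kd(d+1)$ products. After $k(d+1)$ more, we know the action of $A$ on all of $\mathcal K_d$, and hence the projected matrix.

Let $r=r(A)=\lambda_1(H(\theta_\star))$, let $X=[x_1,\dots,x_k]$ hold $k$ orthonormal leading eigenvectors of $H(\theta_\star)$, and let $c=(X^*G)^{-1}e_1$. Then $Gc=x_1+b$ with $X^*b=0$. The number $\|c\|^{-1}$ is the distance from the first row of $X^*G$ to the span of the other rows, so $\|c\|^{-2}$ is exponentially distributed with mean one. The variable $\gamma=\|b\|^2/\|c\|^2$ is independent of $X^*G$ and has mean $n-k$. Therefore
\[
\Pb(\|b\|^2>n/\delta)=\Pb(\|c\|^{-2}<\delta\gamma/n)\le\delta .
\]
Let $f$ be the Chebyshev polynomial of degree $d$ for the interval $[-r,(1-g)r]$, scaled so that $f(r)=1$. As $\frac{2+g}{2-g}\ge\e^g\ge\cosh\sqrt{2g}$, we have $|f|\le2\e^{-d\sqrt{2g}}$ on that interval. Hence $\mathcal K_d$ contains $f(H(\theta_\star))Gc=x_1+w$, where $w\perp x_1$ and $\|w\|\le2\e^{-d\sqrt{2g}}\|b\|$. The Rayleigh quotient of this vector for $H(\theta_\star)$ is at least $(1-2\|w\|^2)r$, and (A2) completes the proof.
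\end{proof}

In terms of the number $q$ of products, this error bound decays like $\exp(-\sqrt{8gq/k})$. One might expect a better method to remove the square root from $q$. We will show that none can.

\section{The optimal rate per eigenproblem}\label{sec:rate}

Both of our lower bounds are built on one family of matrices, namely nilpotent Jordan blocks that are closed into cycles by one slightly larger entry.

\begin{example}\label{ex:cycle}
Let $\beta\in(0,1)$, $\tau=\arccosh(1/\beta)$, $m\ge2$, $k\ge1$ and $p=km$. For $\ell=1,\dots,m$, put
\[
\psi_\ell\coloneqq\cosh\big((\ell-\tfrac{m+1}2)\tau\big),
\qquad
b_1=\dots=b_{m-1}\coloneqq\beta,
\qquad
b_m\coloneqq\beta\,\frac{\cosh(\frac{m+1}2\tau)}{\cosh(\frac{m-1}2\tau)}>\beta .
\]
With indices taken modulo $m$, define
\[
B_0\coloneqq\sum_{\ell=1}^m b_\ell\,e_\ell e_{\ell+1}^*\in\R^{m\times m},
\qquad
B\coloneqq\bigoplus_{i=0}^{k-1}\e^{-2\pi\ii i/p}B_0\in\C^{p\times p}.
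\]
Finally, let $\theta_j\coloneqq2\pi j/p$ for $j=1,\dots,p$.
\end{example}

The next lemma shows that $W(B)$ is exponentially close to the unit disk and touches the unit circle at exactly $p$ points. These points are generated by linearly independent vectors, although only $k$ eigenvalues can exceed $\beta$ at any one angle.

\begin{lemma}\label{lem:cycle}
In Example~\ref{ex:cycle}, $r(B)=1$ and the following hold for all $\theta$.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $\lambda_{k+1}(H_B(\theta))\le\beta$.
\item $\lambda_k(H_B(\theta))\ge1-4\e^{-(m-1)\tau}$.
\item There is an invertible matrix $X=[x_1,\dots,x_p]$, independent of $\theta$ and with unit columns, such that $H_B(\theta_j)x_j=x_j$, $\|X^{-1}\|\le\e^{m\tau/2}$, and for all $x=Xa$ with $a\in\C^p$,
\begin{equation}\label{eq:sharp}
x^*(I-H_B(\theta))x\ge\tfrac12\beta\,\e^{-m\tau}\sum_{j=1}^p|a_j|^2\,|\e^{\ii\theta}-\e^{\ii\theta_j}|^2 .
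\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi_1=\psi_m$ and $\cosh(t+\tau)+\cosh(t-\tau)=2\beta^{-1}\cosh t$. With the choice of $b_m$, this gives $b_\ell\psi_{\ell+1}+b_{\ell-1}\psi_{\ell-1}=2\psi_\ell$ for all $\ell$ modulo $m$. Consequently, if $x\in\C^m$ has entries $\psi_\ell z_\ell$, then expanding the squares shows that
\begin{equation}\label{eq:ground}
x^*(I-H_{B_0}(\theta))x=\frac12\sum_{\ell=1}^m b_\ell\psi_\ell\psi_{\ell+1}\,|z_\ell-\e^{\ii\theta}z_{\ell+1}|^2 .
\end{equation}
Let $U$ be the unitary matrix obtained from $B$ by replacing every $b_\ell$ by one, and let $\Psi$ be the direct sum of $k$ copies of $\diag(\psi_1,\dots,\psi_m)$. Since $b_\ell\ge\beta$ and $\psi_\ell\ge1$, applying \eqref{eq:ground} to each block gives, for $x\in\C^p$,
\begin{equation}\label{eq:ground2}
x^*(I-H_B(\theta))x\ge\tfrac12\beta\,\|(I-\e^{\ii\theta}U)\Psi^{-1}x\|^2,
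\end{equation}
and the left side vanishes whenever the right side does.

The eigenvalues of $U$ are the $p$th roots of unity, and each is simple. A unit eigenvector $u_j$ for $\e^{-\ii\theta_j}$ is supported on one block, where its entries have modulus $m^{-1/2}$. Hence $\|\Psi u_j\|=\|\psi\|/\sqrt m$, which is independent of $j$ and at most $\e^{m\tau/2}$. Put $x_j=\Psi u_j/\|\Psi u_j\|$. The $u_j$ are orthonormal and $\Psi\succeq I$, so $\|X^{-1}\|\le\e^{m\tau/2}$, and \eqref{eq:ground2} becomes \eqref{eq:sharp}. Moreover, $I-H_B(\theta)\succeq0$ for all $\theta$, and its quadratic form vanishes at $x_j$ when $\theta=\theta_j$. This proves (iii) and $r(B)=1$.

The matrix $B-\beta U$ has rank $k$, and $|x^*Bx|\le\beta\|x\|^2$ on its kernel. So (i) follows from the Courant--Fischer theorem.

For (ii), choose unimodular $z_\ell$ for which every term in \eqref{eq:ground} vanishes except the one with $\ell=\lfloor m/2\rfloor$. For this index, $b_\ell\psi_\ell\psi_{\ell+1}\le\beta\cosh\tau=1$, so \eqref{eq:ground} is at most $2$. Also, $\|x\|^2\ge2\psi_1^2\ge\frac12\e^{(m-1)\tau}$. Thus each of the $k$ blocks contributes an eigenvalue of at least $1-4\e^{-(m-1)\tau}$.
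\end{proof}

It follows that the exponent in \eqref{eq:apriori} cannot be improved by any deterministic method, even if the angles are chosen adaptively.

\begin{theorem}\label{thm:rate}
For every $k\ge1$ and $0<g\le\frac12$,
\[
\lim_{s\to\infty}E_s(k,g)^{1/s}=\e^{-\alpha_g}=\frac{1-\sqrt{g(2-g)}}{1-g}.
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:apriori} with $m=2\lfloor s/2\rfloor$.

For the lower bound, fix $\beta\in(0,1-g)$ and let $\eta=1-g-\beta$. Take $B$ from Example~\ref{ex:cycle} with $m=s+1$, where $s$ is so large that $4\e^{-s\tau}<g$. Then $B\in\Acl_p(k,g)$. Run any deterministic algorithm on $B$. It receives at most $ks<p$ eigenvectors, so some unit vector $z$ is orthogonal to all of them. By Lemma~\ref{lem:cycle}(iii), $|x_j^*z|^2\ge\e^{-m\tau}/p$ for some $j$. The matrix $B'=B+\eta\,\e^{-\ii\theta_j}zz^*$ then satisfies
\[
1+\eta\,\e^{-m\tau}/p\le r(B')\le2
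\qquad\text{and}\qquad
\lambda_{k+1}(H_{B'}(\theta))\le\beta+\eta=1-g ,
\]
so $B'\in\Acl_p(k,g)$. On the returned vectors, $B'$ and its adjoint agree with $B$ and $B^*$. Hence every returned eigenpair is also an eigenpair for $B'$. By Lemma~\ref{lem:cycle}(ii), the $k$ eigenvalues returned by each call exceed $1-g$, so they are still the $k$ largest.

All the answers are therefore valid for $B'$ as well, and the relative error on one of the two matrices is at least $\eta\,\e^{-m\tau}/(3p)$. This gives $\liminf_s E_s(k,g)^{1/s}\ge\e^{-\tau}$. Finally, $\tau\to\alpha_g$ as $\beta\to1-g$.
\end{proof}

\section{The cost of checking the diagonal of an inverse}\label{sec:diag}

Theorem~\ref{thm:rate} does not limit methods that share matrix-vector products between angles, or that use randomization. To treat those, we first study a problem about real symmetric matrices.

\begin{definition}
Given $0<g\le\frac12$ and integers $1\le p\le N$, a pair $(Z,y)$ is \emph{admissible} if $Z\in\R^{N\times N}$ is symmetric, $\frac32gI\preceq Z\preceq I$, $y\in\R^p$, and $\|y\|_\infty\le1/g$. Its \emph{discrepancy} is
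\[
\Delta(Z,y)\coloneqq\max_{1\le j\le p}\big((Z^{-1})_{jj}-y_j\big).
\]
\end{definition}

We think of $y$ as a list of claimed values for the diagonal entries. The following theorem says that, at high accuracy, the claims cannot be checked much faster than by running the conjugate gradient method $p$ times or by reading $Z$.

\begin{theorem}\label{thm:diag}
There are absolute constants $c_0>0$ and $C_0\ge8$ with the following property. Let $0<g\le\frac12$, $N\ge C_0/g$, $1\le p\le\frac14\sqrt g\,N$, and $0<\xi\le N^{-200}$. Suppose that a randomized algorithm is given $y$, makes at most $q$ adaptive products of $Z$ with real vectors, and for every admissible pair estimates $\Delta(Z,y)$ to within $\xi$ with probability at least $\frac23$. Then
\[
q\ge c_0\min\{N,\ p\,g^{-1/2}\log(1/\xi)\}.
\]
\end{theorem}

\begin{keyremark}
If $y$ were unrelated to $Z$, an algorithm could typically find the maximizing index at low accuracy and then refine a single entry. In a hard instance, all the claims are nearly correct. But then $y$ carries information about $Z$, and the algorithm can use it to choose its queries. We deal with this by proving a tail bound that is strong enough to survive integration over all $y$. We then show that most diagonal entries can be moved one at a time, without changing either the other entries or the answers to the queries.
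\end{keyremark}

For the rest of this section, $g$, $N$ and $p$ are as in Theorem~\ref{thm:diag}, the constant $C_0$ is sufficiently large, and
\begin{equation}\label{eq:nu}
\nu\coloneqq\lceil(1+40\sqrt g)^2N\rceil,
\qquad
\sigma\coloneqq\sqrt\nu+\sqrt N+\sqrt{gN},
\qquad
E\coloneqq[e_1,\dots,e_p]\in\R^{N\times p}.
\end{equation}

\subsection{The volume of the residuals}

The first part of the next lemma is the conditioning property of Wishart matrices used by Braverman, Hazan, Simchowitz and Woodworth \cite{BraHSW20}. The columns of $R_t$ represent the Galerkin residuals of the $p$ systems $Sx=e_j$. The second part says that, in the sense of moments, one query shrinks the \emph{volume} spanned by all $p$ residuals by a factor of at most $1+\bigO(\sqrt g)$.

\begin{lemma}\label{lem:wishart}
Let $S\sim\mathcal W_N(\nu)$, and let a deterministic algorithm adaptively query $S$ with orthonormal vectors $v_1,\dots,v_q$, where $q\le N/4$. For each $t\le q$, there are matrices $F_t\succeq0$ and $R_t\in\R^{(N-t)\times p}$ determined by the first $t$ answers, and a matrix $S_t\sim\mathcal W_{N-t}(\nu-t)$ independent of those answers, such that
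\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $E^\T S^{-1}E=F_t+R_t^\T S_t^{-1}R_t$ and $\|S_t\|\le\|S\|$,
\item $\Ex\big[\det(R_t^\T R_t)^{-800}\big]\le\exp(C_1t\sqrt g)$, where $C_1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We also maintain an orthonormal basis $V_t$ of $\{v_1,\dots,v_t\}^\perp$ such that $V_t$ and $S-V_tS_tV_t^\T$ are determined by the first $t$ answers. Start with $V_0=I$, $S_0=S$, $F_0=0$ and $R_0=E$.

Condition on the first $t<q$ answers. By orthogonal invariance, we may change the basis $V_t$, transforming $S_t$ and $R_t$ accordingly, so that its first column is $v_{t+1}$. Write
\[
S_t=\begin{bmatrix}a&\sqrt a\,h^\T\\ \sqrt a\,h&S_{t+1}+hh^\T\end{bmatrix},
\qquad
R_t=\begin{bmatrix}u^\T\\R'\end{bmatrix}.
\]
Knowing the next answer is equivalent to knowing $(a,h)$. By (B2), $S_{t+1}$ has the stated law and is independent of the first $t+1$ answers. Obtain $V_{t+1}$ by deleting the first column of $V_t$. The block inversion formula gives (i) with
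\[
F_{t+1}=F_t+uu^\T/a,
\qquad
R_{t+1}=R'-hu^\T/\sqrt a .
\]

For (ii), suppose inductively that $R_t$ has full column rank. Then
\[
R_t=\begin{bmatrix}s&0\\w&\hat R\end{bmatrix}K,
\]
where $K\in\R^{p\times p}$ is invertible, $s\in[0,1]$, and the first factor has orthonormal columns. In particular, $\|w\|^2=1-s^2$ and $\hat R^\T w=0$. Now $R_{t+1}=[\,w-sh/\sqrt a,\ \hat R\,]K$. Let $h'$ be the projection of $h$ onto the orthogonal complement of the range of $\hat R$. This complement has dimension $d=N-t-p\ge N/2$. We obtain
\[
\frac{\det(R_{t+1}^\T R_{t+1})}{\det(R_t^\T R_t)}=\Big\|w-\frac{s}{\sqrt a}h'\Big\|^2
\ge(1-|\omega|)\Big(1-s^2+\frac{s^2}{\zeta}\Big)\ge\frac{1-|\omega|}{\max\{1,\zeta\}} .
\]
Here $\zeta=a/\|h'\|^2$, and $\omega$ is the cosine of the angle between $h'$ and $w$; if $w=0$, we use any fixed unit vector of the complement in its place. The last expression is almost surely positive, so full rank is preserved.

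The variables $\omega$ and $\zeta$ are independent, and $\omega^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. Thus $\Ex|\omega|\le d^{-1/2}$, and for integers $1\le j\le1600$,
\[
\Ex(1-\omega^2)^{-j}=\prod_{i=1}^j\frac{d-2i}{d-1-2i}=1+\bigO(1/N),
\]
\[
\Ex\zeta^j=\prod_{i=1}^j\frac{\nu-t+2i-2}{d-2i}=\Big(\frac{\nu-t}{d}\Big)^j+\bigO(1/N).
\]
By \eqref{eq:nu} and the bound on $p$, we have $(\nu-t)/d=1+\bigO(\sqrt g)$, and also $1/N\le g$. Since $(1-|\omega|)^{-1}=(1+|\omega|)/(1-\omega^2)$, the Cauchy--Schwarz inequality gives
$\Ex(1-|\omega|)^{-800}\le1+\bigO(\sqrt g)$. Likewise,
\[
\Ex\max\{1,\zeta\}^{800}\le1+\big(\Ex(\zeta^{800}-1)^2\big)^{1/2}\le1+\bigO(\sqrt g).
\]
So the conditional expectation of the ratio of determinants, raised to the power $-800$, is at most $\exp(C_1\sqrt g)$. As $R_0^\T R_0=I$, (ii) follows by induction.
\end{proof}

\subsection{Moving one diagonal entry}

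The volume bound will show that the residuals are small only on a subspace of low dimension. That subspace need not be spanned by coordinate vectors. The next lemma shows that it can nevertheless pin down only a few diagonal entries.

\begin{lemma}\label{lem:bases}
Let $\mathcal U\subseteq\R^p$ be a subspace of codimension $s$. There is a set $J$ of at most $2s$ indices such that, for every $j\notin J$, there are $a,b\in\mathcal U$ with entries in $[-1,1]$ whose entrywise product is $e_j$.
\end{lemma}

\begin{proof}
We use the classical maximal-volume argument. Any finite family of vectors contains a basis of its span in which every member has all coordinates in $[-1,1]$: choose a basis of maximal volume and apply Cramer's rule.

Write $\mathcal U=\{a:\sum_ia_ic_i=0\}$ with $c_i\in\R^s$. Let $J_1$ index such a basis for the family of all $c_i$. Let $J_2$ index such a basis for the family $(c_i)_{i\notin J_1}$, and set $J=J_1\cup J_2$. For $j\notin J$, expanding $c_j$ in the two bases gives $a,b\in\mathcal U$ with entries in $[-1,1]$ and $a_j=b_j=1$, supported on $\{j\}\cup J_1$ and $\{j\}\cup J_2$, respectively. Since $J_1\cap J_2=\emptyset$, their entrywise product is $e_j$.
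\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Let $c_0=\min\{\frac14,1/C_1\}$, and suppose that $q$ is smaller than the stated bound. Then
\begin{equation}\label{eq:qsmall}
q\le N/4\qquad\text{and}\qquad\exp(C_1q\sqrt g)\le\xi^{-p}.
\end{equation}

\emph{The distributions.} Let $S\sim\mathcal W_N(\nu)$ and $Z=S/\sigma^2$, and let $f\in\R^p$ have entries $f_j=(Z^{-1})_{jj}$. Let $\mathcal G$ be the event that $\frac32gI\preceq Z\preceq I$. We have
\[
\frac{\sqrt\nu-\sqrt N-\sqrt{gN}}{\sigma}\ge\frac{39\sqrt g}{2+41\sqrt g}\ge\sqrt{3g/2},
\]
so (B1) gives $\Pb(\mathcal G)\ge1-2\e^{-gN/2}\ge0.99$. Let $\upsilon$ be uniform on $[-\xi,\xi]^p$ and independent of $S$, and denote its density by $\chi$. For $j=0,\dots,p$, let $\Pb_j$ be the law of $(Z,y)$ with
\[
y=f+\upsilon-5\xi e_j,\qquad\text{where }e_0\coloneqq0 .
\]
On $\mathcal G$, the pair is admissible. Under $\Pb_0$ we have $\Delta\le\xi$, and under $\Pb_j$ with $j\ge1$ we have $\Delta\ge4\xi$. Let $\mathcal E$ be the event that the output is at most $2\xi$. Correctness of the algorithm implies
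\begin{equation}\label{eq:correct}
\Pb_0(\mathcal E)\ge\tfrac23-0.01,
\qquad
\Pb_j(\mathcal E)\le\tfrac13+0.01\quad(j\ge1).
\end{equation}
We will show that every deterministic algorithm with $q$ queries satisfies
\begin{equation}\label{eq:goal}
\frac1p\sum_{j=1}^p\Pb_j(\mathcal E)\ge0.99\,\big(\Pb_0(\mathcal E)-0.06\big).
\end{equation}
Averaging over the random seed extends \eqref{eq:goal} to randomized algorithms, contradicting \eqref{eq:correct}.

\emph{The joint law.} Fix a deterministic algorithm. By orthogonalizing the queries and adding dummy ones, we may assume that it makes exactly $q$ orthonormal queries on every input. For fixed $y$, let $\mathbb Q_y$ be the law of the list $T$ of answers when $S\sim\mathcal W_N(\nu)$ is drawn independently of $y$. Lemma~\ref{lem:wishart} applies to this experiment. Write $R=R_q$, $\Gamma=R^\T R$ and $\Sigma=S_q^{-1}$. Then
\[
f=f(y,T,\Sigma)\coloneqq\sigma^2\diag(F_q+R^\T\Sigma R),
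\]
where $\diag$ extracts the diagonal, and $F_q$ and $R$ are functions of $(y,T)$. Let $\varphi$ be the density of $\Sigma$ given by (B3), extended by zero to all symmetric matrices. Under $\Pb_j$, the pair $(y,S)$ has density $\chi(y-f+5\xi e_j)$ with respect to the product of Lebesgue measure and $\mathcal W_N(\nu)$. By Fubini's theorem, the law of $(y,T,\Sigma)$ under $\Pb_j$ is therefore
\begin{equation}\label{eq:joint}
\chi\big(y-f(y,T,\Sigma)+5\xi e_j\big)\,\varphi(\Sigma)\,d\Sigma\;\mathbb Q_y(dT)\,dy .
\end{equation}

\emph{Most residual directions are not small.} On $\mathcal G$, we have $y\in[-1/g,1/g]^p$. Moreover, $\chi\le(2\xi)^{-p}$ and $1/g\le N\le\xi^{-1/200}$. Using \eqref{eq:joint}, Markov's inequality, Lemma~\ref{lem:wishart}(ii) and \eqref{eq:qsmall}, we get
\begin{align*}
\Pb_0\big(\mathcal G,\ \det\Gamma<\xi^{p/200}\big)
&\le(g\xi)^{-p}\sup_y\mathbb Q_y\big(\det\Gamma<\xi^{p/200}\big)\\
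&\le\xi^{-2p}\cdot\xi^{4p}\cdot\xi^{-p}\le0.01 .
\end{align*}
On $\mathcal G$, Lemma~\ref{lem:wishart}(i) gives $\Sigma\succeq\sigma^{-2}I$, and hence $\Gamma\preceq E^\T Z^{-1}E\preceq\xi^{-1/200}I$. If also $\det\Gamma\ge\xi^{p/200}$ and $s$ eigenvalues of $\Gamma$ are below $\sqrt\xi$, then $\xi^{p/200}\le\xi^{s/2}\xi^{-p/200}$, so $s\le p/50$.

Call $(y,T)$ \emph{good} if $\Gamma$ is invertible and has at most $p/50$ eigenvalues below $\sqrt\xi$. We have shown that
\begin{equation}\label{eq:good}
\Pb_0\big((y,T)\text{ is good and }\Sigma\succeq\sigma^{-2}I\big)\ge0.98 .
\end{equation}

\emph{An invisible shift.} Let $(y,T)$ be good. Apply Lemma~\ref{lem:bases} to the span of the eigenvectors of $\Gamma$ with eigenvalues at least $\sqrt\xi$. This gives a set $J=J(y,T)$ with $|J|\le0.04p$. For $j\notin J$, take the corresponding vectors $a$ and $b$, and set
\[
\tilde a=R\Gamma^{-1}a,\qquad\tilde b=R\Gamma^{-1}b,\qquad
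D_j=\frac{5\xi}{2\sigma^2}\big(\tilde a\tilde b^\T+\tilde b\tilde a^\T\big).
\]
Since $R^\T\tilde a=a$ and $R^\T\tilde b=b$,
\begin{equation}\label{eq:shift}
f(y,T,\Sigma+D_j)=f(y,T,\Sigma)+5\xi e_j\qquad\text{for all }\Sigma .
\end{equation}
Also, $\|\tilde a\|^2=a^\T\Gamma^{-1}a\le p/\sqrt\xi$, and the same holds for $\tilde b$. Thus $\|D_j\|\le\vartheta/\sigma^2$, where $\vartheta=5p\sqrt\xi\le5N^{-99}$. If $\Sigma\succeq\sigma^{-2}I$, then $(1-\vartheta)\Sigma\preceq\Sigma+D_j\preceq(1+\vartheta)\Sigma$ and $\tr\Sigma^{-1}\le N\sigma^2$. As $\nu$ and $\sigma^2$ are $\bigO(N)$, (B3) yields
\begin{equation}\label{eq:density}
\varphi(\Sigma+D_j)\ge\e^{-\bigO(N^2\vartheta)}\varphi(\Sigma)\ge0.99\,\varphi(\Sigma).
\end{equation}

The event $\mathcal E$ depends only on $(y,T)$. Compute $\Pb_j(\mathcal E)$ from \eqref{eq:joint}, and keep only the good pairs $(y,T)$ with $j\notin J$. In the inner integral, substitute $\Sigma+D_j$ for $\Sigma$. This is a translation, because $D_j$ depends only on $(y,T)$. By \eqref{eq:shift} and \eqref{eq:density},
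\[
\Pb_j(\mathcal E)\ge0.99\;\Pb_0\big(\mathcal E,\ (y,T)\text{ is good},\ \Sigma\succeq\sigma^{-2}I,\ j\notin J\big).
\]
Averaging over $j$, and using \eqref{eq:good} and $|J|\le0.04p$, proves \eqref{eq:goal}.
\end{proof}

\section{The optimal number of matrix-vector products}\label{sec:main}

\subsection{Encoding the discrepancy as a numerical radius}

We now attach a single copy of $Z$ to Example~\ref{ex:cycle}, in such a way that the $j$th outermost point moves outward by an amount nearly proportional to $(Z^{-1})_{jj}-y_j$.

Let $0<g\le\frac12$. Take $B$, $X$ and $\theta_j$ from Example~\ref{ex:cycle} and Lemma~\ref{lem:cycle} with $\beta=1-\frac32g$, and let $(Z,y)$ be admissible with $p=km$. Define
\[
D\coloneqq\begin{bmatrix}0&2(I-Z)\\0&0\end{bmatrix},
\qquad
w_j\coloneqq\frac1{\sqrt2}\begin{bmatrix}e_j\\\e^{-\ii\theta_j}e_j\end{bmatrix}\in\C^{2N},
\]
\[
F\coloneqq[w_1,\dots,w_p]X^{-1},
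\qquad
Y\coloneqq X^{-*}\diag\big(\e^{-\ii\theta_1}y_1,\dots,\e^{-\ii\theta_p}y_p\big)X^{-1}.
\]
For $\eta>0$, let
\begin{equation}\label{eq:A}
A\coloneqq\begin{bmatrix}B-\eta^2Y&0\\2\eta F&D\end{bmatrix}\in\C^{(p+2N)\times(p+2N)} .
\end{equation}
Only $D$ depends on $Z$. So, given $y$, a product with $A$ or $A^*$ can be simulated by two products of $Z$ with real vectors.

\begin{lemma}\label{lem:encode}
There is an absolute constant $C_2\ge1$ with the following property. Let $\Lambda\coloneqq p\,\e^{m\tau}/g$. If $0<\eta\le\Lambda^{-C_2}$, then the matrix \eqref{eq:A} lies in $\Acl_{p+2N}(k,g)$, has $r(A)\le2$, and satisfies
\[
\big|r(A)-1-\eta^2\Delta(Z,y)\big|\le\Lambda^{C_2}\eta^3 .
\]
\end{lemma}

\begin{proof}
In this proof, $u\lesssim v$ means that $u\le\Lambda^cv$ for an absolute constant $c$. Since $\Lambda\ge4$, this also absorbs constant factors. We take $C_2$ sufficiently large compared with the finitely many exponents that occur.

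By Lemma~\ref{lem:cycle}(iii), the norms of $X$, $X^{-1}$, $F$ and $Y$ are all $\lesssim1$. We have
\[
H(\theta)=\begin{bmatrix}H_B(\theta)-\eta^2H_Y(\theta)&\eta\,\e^{-\ii\theta}F^*\\ \eta\,\e^{\ii\theta}F&H_D(\theta)\end{bmatrix},
\qquad
\|H_D(\theta)\|=\|I-Z\|\le\beta .
\]
Thus $\|H(\theta)-H_B(\theta)\oplus H_D(\theta)\|\lesssim\eta$, and this norm is at most $g/4$. Put $s=r(A)-1$. By Weyl's inequality and Lemma~\ref{lem:cycle}, $|s|\lesssim\eta$, $|s|\le g/4$, and
\[
\lambda_{k+1}(H(\theta))\le1-\tfrac54g\le(1-g)(1+s).
\]
This proves the first two assertions.

The matrix $(1+s)I-H(\theta)$ is positive semidefinite for all $\theta$ and singular for some $\theta$. Its lower right block is $\succeq gI$. Taking the Schur complement gives
\begin{equation}\label{eq:schur}
s=\max_{\theta\in\R,\ \|x\|=1}\big\{\eta^2x^*\Phi(\theta)x-x^*(I-H_B(\theta))x\big\},
\end{equation}
where
\[
\Phi(\theta)\coloneqq F^*\big((1+s)I-H_D(\theta)\big)^{-1}F-H_Y(\theta).
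\]
By the resolvent identity, $\|\Phi(\theta)\|\lesssim1$ and $\|\Phi(\theta)-\Phi(\theta')\|\lesssim|\e^{\ii\theta}-\e^{\ii\theta'}|$. Next, $Fx_j=w_j$ and $x_j^*H_Y(\theta_j)x_j=y_j$. On the vectors of the form $(v,\e^{-\ii\theta_j}v)$, the matrix $H_D(\theta_j)$ acts by $v\mapsto(I-Z)v$. Hence $x_j^*\Phi(\theta_j)x_j=((Z+sI)^{-1})_{jj}-y_j$, and so
\begin{equation}\label{eq:node}
\big|x_j^*\Phi(\theta_j)x_j-\big((Z^{-1})_{jj}-y_j\big)\big|\lesssim\eta .
\end{equation}
Using $(\theta_j,x_j)$ in \eqref{eq:schur} shows that $s\ge\eta^2x_j^*\Phi(\theta_j)x_j$ for every $j$. Therefore $\eta^2\Delta(Z,y)-s\lesssim\eta^3$, and also $-s\lesssim\eta^2$.

For the other direction, let $(\theta,x)$ attain the maximum in \eqref{eq:schur}, and write $x=Xa$. Then $x^*(I-H_B(\theta))x=\eta^2x^*\Phi(\theta)x-s\lesssim\eta^2$. Since $\beta\ge\frac14$, \eqref{eq:sharp} gives
\begin{equation}\label{eq:pin}
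|a_i|\,|\e^{\ii\theta}-\e^{\ii\theta_i}|\lesssim\eta\qquad(i=1,\dots,p).
\end{equation}
Let $\theta_j$ be nearest to $\theta$ modulo $2\pi$. For $i\ne j$, we have $|\e^{\ii\theta}-\e^{\ii\theta_i}|\ge2/p$, so $|a_i|\lesssim\eta$. Thus $\|x-a_jx_j\|\lesssim\eta$. As $x$ and $x_j$ are unit vectors, $\big||a_j|-1\big|\lesssim\eta$. In particular $|a_j|\ge\frac12$, and \eqref{eq:pin} gives $|\e^{\ii\theta}-\e^{\ii\theta_j}|\lesssim\eta$. It follows that
\[
|x^*\Phi(\theta)x-x_j^*\Phi(\theta_j)x_j|\lesssim\eta .
\]
Finally, $s\le\eta^2x^*\Phi(\theta)x$, so \eqref{eq:node} yields $s-\eta^2\Delta(Z,y)\lesssim\eta^3$.
\end{proof}

\subsection{The main theorem}

The loss of accuracy in Lemma~\ref{lem:encode} is exponential in $m\tau$, and $\tau$ is of order $\sqrt g$. We can therefore afford $m$ of order $g^{-1/2}\log(1/\eps)$. Theorem~\ref{thm:diag} then charges $g^{-1/2}\log(1/\eps)$ products, up to a constant, for each of the $km$ peaks.

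\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $1\le k<n$, $0<g\le\frac12$ and $0<\eps\le\min\{n,k/g\}^{-C}$,
\[
c\,\min\Big\{n,\ \frac kg\log^2\frac1\eps\Big\}\le Q(n,k,g,\eps)\le C\,\min\Big\{n,\ \frac kg\log^2\frac n\eps\Big\}.
\]
In particular, if also $\eps\le1/n$, then $Q(n,k,g,\eps)=\Theta(\min\{n,\ kg^{-1}\log^2(1/\eps)\})$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} with $\delta=\frac13$, and from the fact that $n$ products determine $A$.

For the lower bound, let $L=\log(1/\eps)$, $q_0=\min\{n,kL^2/g\}$ and $c_1=1/(800C_2)$. Since $\min\{n,k/g\}\ge2$, taking $C$ large makes $\eps$ as small as we wish and ensures that
\[
q_0\le\min\{n,k/g\}L^2\le\eps^{-1/C}L^2\le\eps^{-c_1}.
\]
The class $\Acl_n(k,g)$ is nonempty and invariant under scaling, so at least one product is always needed. We may therefore assume that $q_0$ exceeds any given absolute constant. Define
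\[
N=\lfloor q_0/3\rfloor,\qquad g'=\max\{g,\ C_0/N\}\le\tfrac12,\qquad
p_0=\big\lfloor\tfrac14\sqrt{g'}N\big\rfloor\ge2,
\]
\[
m_0=\big\lceil c_1L/\sqrt{g'}\big\rceil\ge2,\qquad
m=\min\{m_0,p_0\},\qquad k'=\min\{k,\lfloor p_0/m\rfloor\},\qquad p=k'm .
\]
Then $\min\{km_0,\,p_0/2\}\le p\le p_0$. Moreover, $p_0\ge\frac18\sqrt{g'}N$ and $kL^2/g'\ge\min\{q_0,N/C_0\}=N/C_0$. Hence
\begin{equation}\label{eq:count}
\frac{pL}{\sqrt{g'}}\ge\min\Big\{\frac{c_1kL^2}{g'},\ \frac{NL}{16}\Big\}\ge\frac{c_1}{C_0}N .
\end{equation}

Given an admissible pair $(Z,y)$ for the parameters $g'$, $p$ and $N$, form \eqref{eq:A} with $k'$, $g'$ and $\eta=\eps^{1/3}$. Here $\beta=1-\frac32g'\ge\frac14$, so (A4) gives $\tau\le4\sqrt{g'}$. Thus $m\tau\le4c_1L+3$, and
\[
\Lambda\le N^2\e^{3}\eps^{-4c_1}\le\eps^{-7c_1},
\qquad\text{so}\qquad
\Lambda^{C_2}\le\eps^{-1/100}.
\]
Lemma~\ref{lem:encode} therefore applies. Since $p+2N\le n$, we can pad $A$ with zero rows and columns to order $n$. This does not change $r(A)$. Because $k'\le k$ and $g'\ge g$, the padded matrix lies in $\Acl_n(k,g)$.

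If $|\hat r-r(A)|\le\eps\,r(A)$, then by Lemma~\ref{lem:encode},
\[
\Big|\frac{\hat r-1}{\eta^2}-\Delta(Z,y)\Big|\le(2+\Lambda^{C_2})\,\eps^{1/3}\le\xi\coloneqq\eps^{1/4}.
\]
Also, $N\le\eps^{-1/800}$, so $\xi\le N^{-200}$. A numerical radius algorithm with $q$ products thus gives an algorithm as in Theorem~\ref{thm:diag} with $2q$ products. By that theorem and \eqref{eq:count},
\[
2q\ge c_0\min\Big\{N,\ \frac{pL}{4\sqrt{g'}}\Big\}\ge\frac{c_0c_1}{4C_0}N .
\]
As $N\ge q_0/4$, the proof is complete.
\end{proof}

\begin{remark}
When $n\ge kL^2/g$ and $C$ is large enough, the proof has $g'=g$ and $m=m_0$. By Lemma~\ref{lem:cycle}(ii), the boundary of the field of values of each hard matrix then lies within $\eps^{c'}$ of the unit circle, for an absolute constant $c'>0$. So nearly circular fields of values are a worst case on $\Acl_n(k,g)$ for all matrix-free methods, and not only for cutting planes. However, at a fixed gap and for $\eps\le1/n$, the unavoidable cost over the Lanczos bound is a factor of order $\log(1/\eps)$, as opposed to $\eps^{-1/2}$.
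\end{remark}

\begin{remark}
The lower bound still holds if a single query may return $f(A)v$ or $f(A)^*v$, where $f$ is any function chosen by the algorithm that is analytic near the spectrum of $A$. This includes shifted linear solves with $A$. Indeed, the spectrum of \eqref{eq:A} does not depend on $Z$. Since $D^2=0$, the lower blocks of $f(A)$ have the form $M_0+DM_1$ and $f(0)I+f'(0)D$, with $M_0$ and $M_1$ independent of $Z$. Each such query therefore costs one product with $D$ or $D^*$. This argument does not cover shifted solves with $H(\theta)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under the gap condition \eqref{eq:gap}, disk matrices do not force a switch to a method of cubic cost. Retaining the eigenvectors that a cutting-plane method would discard gives certified bounds that converge exponentially, and the a priori rate in \eqref{eq:apriori} is the best possible for deterministic methods based on leading eigenpairs. When cost is measured in matrix-vector products, the optimal worst-case convergence is root exponential in the high-accuracy range of Theorem~\ref{thm:main}. Up to a constant factor in the number of products, it is attained by the recurrence \eqref{eq:rec}, or by reading $A$ when that is cheaper.

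Our analysis is in exact arithmetic, and we have not tested the algorithms numerically. In particular, \eqref{eq:rec} would need a better conditioned basis in floating point. The constants in the lower bound are far from optimized. We have not determined the sharp constant in the exponent, nor the exact dependence on $n$ when $\log n$ is much larger than $\log(1/\eps)$.

\end{document}
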